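# Minimal model knowledge for exact synchronization of Euler–Lagrange networks under relative measurement bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much must be known about a network of Euler–Lagrange followers to synchronize it exactly with a leader, when each follower measures its position relative to the leader with an unknown constant bias. Synchronization means local exponential convergence under a continuously differentiable, time-invariant distributed law whose rest state does not depend on the model. The models obey known bounds and have nonsingular stiffness at the leader. For $p$ degrees of freedom and a graph with $\kappa$ strongly connected components, $2^{p\kappa}$ linear laws cover all models, whatever the number of followers. If the bounds are wide enough, fewer laws cannot. On a strongly connected graph, followers with a common unknown stiffness admit a single law only if their number is a multiple of a topological invariant of the uncertainty set, and every large enough multiple works. In a common conservative field, one law suffices for every even number of followers, while an odd number in three dimensions needs exactly six.

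## 1 Introduction

Spacecraft in formation rely on relative position sensors, and an offset in a sensor becomes an offset in the formation. It is also desirable that the control law be *model independent*, meaning that it uses only bounds on the dynamics.

In [1], Sinhmar and Srikant treat both issues for Euler–Lagrange networks. Their model independent law matches the velocities exactly, but the positions settle at a nonzero error. In [2], biases are recovered exactly from redundant inter-agent measurements, provided that the graph is not bipartite or that enough sensors are unbiased. Non-bipartite graphs are used for double integrators in [3]. In [4], washout filters stop a biased formation at the shape perceived by some of its sensors.

The measurements in [1] are not redundant, so the bias can be found only through the forces on the followers. Keeping an unknown equilibrium in place under feedback is known to be limited by the sign of a determinant [5, 6]. In [7], this limitation is overcome with an unstable filter chosen to suit the equilibrium. In [8], a constant determinant sign is shown to be necessary for integral control of a family of plants, and [9] gives necessary conditions and a separate sufficient condition for finite families. Finite lists of controllers covering an uncertain plant are studied in [10, 11].

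These works leave open how far model independence is compatible with exact bias rejection. How many laws are needed so that one of them fits each model, and does the network raise or lower that number? The determinant test suggests one sign per follower.

For the local problem and the smooth time-invariant laws of Section 3, with wide bounds on a nonsingular stiffness, we show that the answer is $p$ bits per strongly connected component (Theorem 1). A connected formation in space therefore needs 8 laws, where $n$ isolated followers need $8^n$. If the followers of a strongly connected formation have the same stiffness, the obstruction for large $n$ is a divisibility condition on $n$ (Theorem 2). In a common conservative field, every even formation has one exact model independent law (Theorem 3). To our knowledge these results are new.

## 2 Preliminaries

### 2.1 Mathematical Notations

$GL_N$ denotes the invertible real $N\times N$ matrices and $SO(N)$ the rotations. We write $\mathbf e_j$ for the standard basis vectors, $\|\cdot\|$ for the Euclidean and induced norms, $\oplus$ for a block diagonal sum and $\otimes$ for the Kronecker product. We put $[k]=\{1,\dots,k\}$.

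### 2.2 Graph Theory

The followers $1,\dots,n$ communicate over a fixed directed graph $\mathcal G$. Follower $i$ receives data from its neighbors $\mathcal N_i$. A *component* is a maximal strongly connected set of followers, and $\kappa$ is the number of components. A connected undirected graph has $\kappa=1$. The components can be ordered so that every matrix respecting the graph is block triangular.

### 2.3 Lemmas

A system of stiffness $G$ needs the force $u=Gq$ to be held at displacement $q$. The following definition deforms a free system into a clamped one.

**Definition 1.** A *clamping path* is a continuous family $\Lambda(\lambda)$, $0\le\lambda\le1$, of $N$-dimensional subspaces of $\{(q,u)\}=\mathbb R^{2N}$ with $\Lambda(0)=\{u=0\}$ and $\Lambda(1)=\{q=0\}$. It *serves* $G$ if no $\Lambda(\lambda)$ contains a nonzero vector $(q,Gq)$.

We can write $\Lambda(\lambda)=\{A(\lambda)u+B(\lambda)q=0\}$ with continuous square matrices satisfying $B(0)=0$ and $A(1)=0$. The path serves $G$ exactly when $A(\lambda)G+B(\lambda)$ is always invertible. The homotopy $A(0)^{-1}(A(\lambda)G+B(\lambda))$ gives:

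**(P)** The set served by a path is open in $GL_N$, and its inclusion into $GL_N$ is homotopic to a constant. In particular, the determinant has one sign on it.

**Lemma 1 (Elimination).** Let $N+k$ equations $Au+Bq+Dz=0$, with $z\in\mathbb R^k$, depend continuously on a real parameter. Suppose that, for each $G$ in a nonempty set, their only solution with $u=Gq$ is zero. Then the projections of their solution spaces to $(q,u)$ form a continuous family of $N$-dimensional subspaces, containing no nonzero $(q,Gq)$ for these $G$.

*Proof.* The matrix $[AG+B\;\;D]$ is invertible, so $D$ has rank $k$. Choose a continuous $N\times(N+k)$ matrix $W$ with kernel $\operatorname{im}D$. The projection is $\{WAu+WBq=0\}$, and $W(AG+B)$ is invertible. ∎

The next lemma is a standard combination of singular perturbation and averaging [12].

**Lemma 2.** Consider a family of systems
$$\dot X=\alpha^{-1}(P_1X+P_2Y),\qquad \dot Y=\alpha(P_3(t)X+P_4Y)+P_5(t)Y .$$
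Let $P_3$ be periodic, and let its period, $\dot P_3$ and all the $P_j$ be uniformly bounded. Suppose that $P_4$ and the mean $\bar P$ of $P=P_1-P_2P_4^{-1}P_3$ lie in compact sets of Hurwitz matrices. Then, for all large $\alpha$, every system in the family is exponentially stable.

*Proof.* Put $\tilde Y=Y+P_4^{-1}P_3X$ and $\tilde X=X-\alpha^{-1}\big(\int_0^t(P-\bar P)\big)X$. Uniformly over the family,
$$\dot{\tilde X}=\alpha^{-1}\big(\bar P\tilde X+O(\|\tilde Y\|+\alpha^{-1}\|\tilde X\|)\big),\qquad \dot{\tilde Y}=\alpha P_4\tilde Y+O(\|\tilde X\|+\|\tilde Y\|).$$
The solutions of $Q_1\bar P+\bar P^TQ_1=-I$ and $Q_2P_4+P_4^TQ_2=-I$ are uniformly bounded. For $V=\alpha\tilde X^TQ_1\tilde X+\tilde Y^TQ_2\tilde Y$,
$$\dot V\le-\|\tilde X\|^2-\alpha\|\tilde Y\|^2+c\big(\|\tilde X\|\|\tilde Y\|+\|\tilde Y\|^2+\alpha^{-1}\|\tilde X\|^2\big),$$
which is negative definite for large $\alpha$. ∎

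**Lemma 3 (Ring).** For each clamping path in dimension $p$ there is one in dimension $np$ which serves $G_1\oplus\dots\oplus G_n$ whenever the first serves $G_n\cdots G_1$.

*Proof.* Let $A,B$ describe the first path. Concatenate the following systems, in which $i<n$:

1. $u_i=\beta q_{i+1}$ and $u_n=0$, with $\beta$ going from 0 to 1.
2. $u_i=q_{i+1}$ and $A(\lambda)u_n+B(\lambda)q_1=0$, with $\lambda$ going from 0 to 1.
3. $\beta u_i=q_{i+1}$ and $q_1=0$, with $\beta$ going from 1 to 0.

Substitute $u_i=G_iq_i$. The first and third systems are triangular and force $q=0$. The second gives $(AG_n\cdots G_1+B)q_1=0$, and again $q=0$. ∎

**Lemma 4.** A compact set $\mathcal K\subset GL_p$ is covered by the sets served by $2^p$ paths. If $p=3$ and $\mathcal K$ consists of symmetric matrices, six paths suffice.

*Proof.* Fix $L>\max_{\mathcal K}\|G\|$ and use subspaces $\{u+Zq=0\}$, starting at $Z=0$. For $\sigma\in\{\pm1\}^p$, move the entries $Z_{jj}$ one after another from 0 to $\sigma_jL$. Then multiply $Z$ by a factor increasing to infinity.

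On the $j$th leg, $\det(G+Z)$ is affine in $Z_{jj}$. For a given $G$ we may therefore choose $\sigma_j$ so that its absolute value does not decrease. On the last leg, $G+Z$ is invertible because $L>\|G\|$.

In the symmetric case, first move $Z_{33}$ to $\sigma L$ in the same way. The Schur complement $Q$ of the $(3,3)$ entry of $G+Z$ is then symmetric and nonsingular. Next give $Z$ the upper left block $\beta J$, $0\le\beta<\infty$, where $J$ is $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ or $\pm\operatorname{diag}(1,-1)$. Correspondingly,
$$\det(Q+\beta J)=\det Q+\beta^2\quad\text{or}\quad \det Q\pm\beta(Q_{22}-Q_{11})-\beta^2 .$$
The first has no zero if $\det Q>0$. One of the other two has no zero with $\beta\ge0$ if $\det Q<0$. The subspaces tend to $\{q_1=q_2=0,\ u_3+\sigma Lq_3=0\}$, and we finish by increasing $L$ to infinity. There are $2\cdot3$ choices. ∎

**Lemma 5.** For every $\epsilon>0$ there is a random matrix, with values in a compact subset of $GL_p$, which each clamping path serves with probability at most $2^{-p}+\epsilon$.

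*Proof.* For $0<\rho<1$ take
$$G=U\operatorname{diag}(\sigma_1\rho^2,\sigma_2\rho^4,\dots,\sigma_p\rho^{2p})V^T,$$
where $U,V\in SO(p)$ and the signs $\sigma_j$ are independent and uniform. Fix a path and normalize it by $AA^T+BB^T=I$. Then
$$\det(AG+B)=\sum_{S\subseteq[p]}h_S\prod_{j\in S}\sigma_j\rho^{2j}.\tag{1}$$
Here $h_S$ is the determinant whose $j$th column is $AU\mathbf e_j$ for $j\in S$ and $BV\mathbf e_j$ otherwise.

*Size of the terms.* Let $c_1\ge\dots\ge c_p$ be the singular values of $A$, and let $s_j=(1-c_j^2)^{1/2}$. The normalization gives $A=W\operatorname{diag}(c)U_0$ and $B=W\operatorname{diag}(s)V_0$ with $W,U_0,V_0$ orthogonal. Expand $h_S$ by Laplace's rule along the columns $S$. The squared maximal minors of a matrix with orthonormal columns sum to one, so Cauchy–Schwarz gives
$$|h_S|\le a_k:=c_1\cdots c_k\,s_{k+1}\cdots s_p,\qquad k=|S|.$$
Equality holds for $S=[k]$ when $U_0U$ and $V_0V$ are diagonal.

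Consider the polynomials $h$ of degree at most $p$ on $SO(p)^2$ with $\max|h|=1$. They form a compact set. Each vanishes only on a null set, since $SO(p)^2$ is a connected analytic manifold. Hence
$$\omega(\delta):=\sup_h\Pr(|h|\le\delta)\to0\quad\text{as }\delta\to0 .$$
When $a_k>0$, this bound applies to $h=h_{[k]}/a_k$.

*Dominant terms.* Each $c_k$ moves continuously from 1 to 0 along the path. For $1\le k\le p$, choose $\lambda_k$ at which $s_k=\rho^{2k+1}c_k$, and put $\lambda_0=1$. These points do not depend on $G$. At $\lambda_k$,
$$s_j\le\rho\cdot\rho^{2j}c_j\quad(j\le k),\qquad \rho^{2j}c_j\le\rho s_j\quad(j>k).$$
Thus every term of (1) with $S\ne[k]$ has absolute value at most $\rho w_k$, where $w_k=a_k\prod_{j\le k}\rho^{2j}>0$.

Outside a set of $(U,V)$ of probability at most $(p+1)\omega(2^p\rho)$, the sign of (1) at $\lambda_k$ is therefore
$$\sigma_1\cdots\sigma_k\operatorname{sgn}h_{[k]}(\lambda_k),\qquad k=0,\dots,p .$$
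If the path serves $G$, these signs agree. For given $U,V$, this determines $\sigma$. Taking $\rho$ small completes the proof. ∎

Call a map from a nonempty compact set $\mathcal K\subset GL_p$ into some $GL_N$ *stably trivial* if, after an identity block is appended, it is homotopic to a constant. The integers $j$ for which $G\mapsto G^j$ is stably trivial form a subgroup $d\mathbb Z$ with $d\ge0$. We call $d=d(\mathcal K)$ the *order* of $\mathcal K$.

The next proof borrows from Atiyah and Bott [13] the idea of approximating a homotopy by polynomials and linearizing it in a larger dimension. Here the extra dimensions must be supplied by the followers themselves.

**Lemma 6.** If one path serves $I_n\otimes G$ for all $G\in\mathcal K$, then $n\in d\mathbb Z$. Conversely, there is $n_0(\mathcal K)$ such that a path exists for every $n\in d\mathbb Z$ with $n\ge n_0$.

*Proof.* Rotating one block into the other shows that $X\oplus Y$ is homotopic to $XY\oplus I$. Hence $G\mapsto I_n\otimes G$ is stably trivial exactly when $n\in d\mathbb Z$. The first claim follows from (P).

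For the converse let $d\ge1$. Choose a homotopy $H(\lambda,G)\in GL_{dp+k}$ from $(I_d\otimes G)\oplus I_k$ to a constant $H_1$. By the Stone–Weierstrass theorem there is a matrix polynomial $\Pi$ in $\lambda$ and the entries of $G$ with
$$\|\Pi-H\|<\|H^{-1}\|^{-1}\quad\text{on }[0,1]\times\mathcal K.\tag{2}$$
There is another such polynomial in $\lambda$ and the entries of $G^{-1}$. Let $r$ bound both degrees. Let $m$ be $dp+k$ times the number of nonconstant monomials of degree at most $r$ in $p^2$ variables, and put $n_0=d+2m$.

Call follower $i$ *free* if its equation is $u_i=0$, and *clamped* if it is $q_i=0$. Suppose that every follower is in one of these states. We show how to clamp a set $\mathcal T$ of $d$ free followers while returning all others to their states. Repeating this $n/d$ times gives the path.

Outside $\mathcal T$ there are $m$ followers in the same state, which we use as helpers. Suppose first that they are clamped. Introduce an extra unknown $z'\in\mathbb R^k$, and put $z=(q_{\mathcal T},z')$ and $z_{1,l}=z_l$. For each nonconstant monomial $\pi$ of degree at most $r$, fix a factorization $\pi=G_{aa'}\pi'$. Assign a different helper $i$ to each pair $(\pi,l)$. Define $z_{\pi,l}=\mathbf e_a^Tu_i$, and replace the equation of this helper by
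$$q_i=\beta z_{\pi',l}\,\mathbf e_{a'} .$$
When $u_i=Gq_i$ for all $i$, induction on the degree gives $z_{\pi,l}=\beta^{\deg\pi}\pi(G)z_l$. At $\beta=1$, the vector $\Pi(\lambda,G)z$ is therefore a linear expression $E_\lambda$ in the unknowns, with coefficients independent of $G$.

Start with $\beta=0$ and the equations $(u_{\mathcal T},z')=0$. Raise $\beta$ to 1. Deform the left side of these equations along
$$(u_{\mathcal T},z')\ \to\ E_0\ \to\ E_1\ \to\ H_1z ,$$
using $E_\lambda$ in the middle and straight segments at the ends. Finally lower $\beta$ to 0.

By (2), the equations together with $u_i=Gq_i$ force $z=0$ at every stage, and then all unknowns vanish. At the end $\mathcal T$ is clamped and the helpers are restored. Lemma 1 removes $z'$.

If the helpers are free, exchange $u_i$ and $q_i$ for them and use the polynomial in the entries of $G^{-1}$. ∎

### 2.4 Spacecraft Relative Orbital Dynamics

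Relative to a leader in free fall, a follower of mass $m_i$ obeys
$$m_i\ddot q_i+C_i(t)\dot q_i+m_ig(t,q_i)=\tau_i,\qquad g(t,0)=0 .$$
The field $g$ is the same for all followers. Let $\Gamma$ be the time average of $\partial_qg(t,0)$.

On a Keplerian orbit with radius $r_l$, true anomaly $\theta$ and eccentricity $e$, put $c=\langle\mu/r_l^3\rangle$. Integration in $\theta$ gives $\langle\dot\theta^2\rangle=c(1+e^2/2)$. In the orbit frame of [1] and in a nonrotating frame, respectively,
$$\Gamma=c\operatorname{diag}\big(-3-\tfrac{e^2}2,\,-\tfrac{e^2}2,\,1\big),\qquad \Gamma=\tfrac c2\,(3\nu\nu^T-I),\tag{3}$$
where $\nu$ is the unit orbit normal. At each libration point of the circular restricted three-body problem, $\Gamma$ is the Hessian of the effective potential, which is symmetric and nonsingular [14].

## 3 Problem Formulation

We consider followers
$$M_i(q_i)\ddot q_i+C_i(t,q_i,\dot q_i)\dot q_i+g_i(t,q_i)=\tau_i,\qquad q_i\in\mathbb R^p,\tag{4}$$
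with $C^2$ coefficients of a common period in $t$, symmetric $M_i$, and $g_i(t,0)=0$. Time-invariant models are included. The *stiffness* $G_i$ is the time average of $\partial_qg_i(t,0)$.

**Assumption 1.** As in [1], follower $i$ measures $\dot q_i$ and $y_i=q_i+b_i$, where $b_i$ is an arbitrary unknown constant. It also receives the measurements and controller states of its neighbors.

**Assumption 2.** For a known $R\ge1$, we have $R^{-1}I\le M_i(0)\le RI$. The period and the norms of $C_i(t,0,0)$, $\partial_qg_i(t,0)$, $\partial_t\partial_qg_i(t,0)$ and $G_i^{-1}$ are at most $R$.

Let $\mathcal M(R)$ be the class of these network models. A *law* is a finite-dimensional $C^1$ system
$$\dot\xi=\phi(\xi,y,\dot q),\qquad\tau=\psi(\xi,y,\dot q),$$
whose $i$th blocks use only the data of $i$ and $\mathcal N_i$, together with a $C^1$ *rest state* $\xi^*(b)$ such that $\phi$ and $\psi$ vanish at $(\xi^*(b),b,0)$. A controller with several rest states counts as one law for each.

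A law *synchronizes* a model if $(q,\dot q,\xi)=(0,0,\xi^*(b))$ is locally exponentially stable for every $b$. A set of laws *covers* a class if each model in it is synchronized by one of them. The objective is to find the smallest such set. The binary logarithm of its size is the amount of model knowledge needed to select a working law.

## 4 Control Law Design

Let $\mathcal G$ be strongly connected. Let $\mathcal K$ be a compact set of matrices $G=G_1\oplus\dots\oplus G_n$ served by one path, normalized so that $B(1)=I$.

Choose $1=\lambda_0>\dots>\lambda_r=0$ and put $B_k=B(\lambda_k)$. Choose invertible $A_k$ close to $A(\lambda_k)$, with $A_0=I/L$ and $L>\max_{\mathcal K}\|G\|$. By compactness, a fine partition and close approximations make every $T_k=A_kG+B_k$ invertible, with
$$\|T_kT_{k-1}^{-1}-I\|<1\qquad(G\in\mathcal K).\tag{5}$$
Define $Z_k=A_k^{-1}B_k$ and $\Delta_k=Z_{k-1}-Z_k$, so that $Z_0=LI$ and $Z_r=0$. The control and the bias estimator are
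$$\tau=-\alpha\dot q-L(y-\hat b),\qquad \hat b=\frac1L\sum_{k=1}^r\eta_k,\tag{6}$$
$$\dot\eta_k=\frac{\varepsilon_k}{\alpha}A_{k-1}^{-1}A_k(\Delta_ky-\eta_k).\tag{7}$$

Follower $i$ holds its own block $x_i$ of $(y,\eta_1,\dots,\eta_r)$. It evaluates its rows of (7) using copies $x_j^i$ of the other blocks, updated by
$$\dot x_j^i=\alpha(x_j^{i'}-x_j^i),\qquad x_j^j=x_j.\tag{8}$$
Here $i'\in\mathcal N_i$ precedes $i$ on a shortest route from $j$. At rest, $\eta_k=\Delta_kb$ and the copies are exact, so $\hat b=b$.

**Proposition 1.** For suitable $\varepsilon_k>0$ and large $\alpha$, the linear law (6)–(8) synchronizes every model in $\mathcal M(R)$ with stiffness in $\mathcal K$.

*Proof.* We close the loops on successively slower time scales, in the manner of Fisher and Fuller [15]. Consider
$$q'=-(G+Z_0)q+\sum_k\eta_k,\qquad \eta_k'=\varepsilon_kA_{k-1}^{-1}A_k(\Delta_kq-\eta_k).\tag{9}$$
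With no filters, this is Hurwitz because $L>\|G\|$. Suppose that it is Hurwitz on $\mathcal K$ with $k-1$ filters. For frozen $\eta_k$, that system rests at $q=(G+Z_{k-1})^{-1}\eta_k$. Since $G+Z_k=A_k^{-1}T_k$, the reduced matrix for $\eta_k$ is $\varepsilon_k$ times
$$-A_{k-1}^{-1}A_k(G+Z_k)(G+Z_{k-1})^{-1}=-A_{k-1}^{-1}T_kT_{k-1}^{-1}A_{k-1}.$$
This is Hurwitz by (5). After rescaling time, Lemma 2 gives one $\varepsilon_k$ that works on all of $\mathcal K$. By induction, (9) is Hurwitz on $\mathcal K$.

Now write (4), (6)–(8) in deviations from rest, which removes $b$, and linearize. Let $X$ consist of $q$ and the deviations $\tilde\eta_k$. Let $Y$ consist of $v=\alpha\dot q$ and the deviations of the copies. Then $\dot q=\alpha^{-1}v$ and
$$M(0)\dot v=\alpha\Big(-v-(\partial_qg(t,0)+LI)q+\sum_k\tilde\eta_k\Big)-C(t,0,0)v .$$
The system has the form in Lemma 2. Its matrix $P_4$ is the direct sum of $-M(0)^{-1}$ and a triangular matrix with diagonal $-1$. Its matrix $\bar P$ is that of (9). The linearization is thus exponentially stable for large $\alpha$, and the claim follows. ∎

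The size of the bias does not restrict the region of attraction. If each follower subtracts its first reading from $y_i$ and starts with zero controller state, the effective bias is $-q_i(0)$.

Conversely, every law contains a path. Call $\ddot q_i+G_iq_i=\tau_i$ a *test model*.

**Proposition 2.** For any graph, any law and any component, there is a clamping path that serves the stiffness of that component in every test model synchronized by the law.

*Proof.* We may assume that some test model is synchronized. Linearize the law at $b=0$:
$$\delta\dot\xi=F\delta\xi+E_0q+E_1\dot q,\qquad\tau=H\delta\xi+J_0q+J_1\dot q .$$
These matrices are block triangular. With $\Xi=D\xi^*(0)$, differentiating the rest conditions gives $F\Xi+E_0=0$ and $H\Xi+J_0=0$. For $\zeta=\delta\xi-\Xi q$ and $E=E_1-\Xi$ we obtain
$$\dot\zeta=F\zeta+E\dot q,\qquad\tau=H\zeta+J_1\dot q .$$
Exponential stability makes the closed-loop Jacobian Hurwitz. Hence
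$$\det\begin{pmatrix}s^2I-sJ_1+G&-H\\-sE&sI-F\end{pmatrix}\ne0\qquad(s\ge0).\tag{10}$$
At $s=0$ this shows that $G$ and $F$ are invertible. So $\Xi=-F^{-1}E_0$ and $E$ are block triangular, and (10) factors over the components.

Restrict all matrices to one component and apply Lemma 1 to
$$u+(s^2I-sJ_1)q-H\zeta=0,\qquad(sI-F)\zeta-sEq=0 .$$
At $s=0$ the resulting subspace is $\{u=0\}$. For large $s$ it is $\{u=-(s^2I+O(s))q\}$, which tends to $\{q=0\}$. Reparametrizing $[0,\infty]$ gives the path. ∎

**Theorem 1.** Let $\mathcal G$ have $\kappa$ components. For every $R$, the class $\mathcal M(R)$ is covered by $2^{p\kappa}$ linear laws. There is $R_0(p,\kappa)$ such that, for $R\ge R_0$, it cannot be covered by fewer laws, linear or not.

*Proof.* In one component, the product of the stiffnesses ranges over a compact subset of $GL_p$. By Lemmas 3 and 4, the possible stiffnesses of the component are covered by the open sets served by $2^p$ paths. Shrink this cover to a compact one and apply Proposition 1. Running the components independently gives $2^{p\kappa}$ laws.

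For the lower bound, choose $\epsilon$ with $(2^{p\kappa}-1)(2^{-p}+\epsilon)^\kappa<1$. Form a random test model by giving one follower in each component an independent stiffness from Lemma 5, and all other followers the stiffness $I$. These models lie in some $\mathcal M(R_0)$.

Fix a law that synchronizes at least one of them. Proposition 2 gives a path for each component. Set $u_j=q_j$ for the followers of stiffness $I$ and eliminate these unknowns by Lemma 1. This leaves a clamping path in dimension $p$, which must serve the random stiffness of the component whenever the law succeeds. The law therefore succeeds with probability at most $(2^{-p}+\epsilon)^\kappa$. So $2^{p\kappa}-1$ laws miss some model. ∎

**Theorem 2.** Let $\mathcal G$ be strongly connected, and let $\mathcal K\subset GL_p$ be nonempty and compact, with $\|G^{\pm1}\|\le R$ on $\mathcal K$. Consider the models in $\mathcal M(R)$ with $G_1=\dots=G_n\in\mathcal K$. If one law covers them, then $n$ is a multiple of $d(\mathcal K)$. If $n$ is a multiple of $d(\mathcal K)$ and $n\ge n_0(\mathcal K)$, then one linear law covers them.

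*Proof.* Combine Lemma 6 with Proposition 2 for necessity, and with Proposition 1 for sufficiency. ∎

We say that a model has a *common conservative field* if $G_i=m_i\Gamma$ for a symmetric $\Gamma$ and numbers $m_i>0$. Neither $\Gamma$ nor the $m_i$ are known.

**Theorem 3.** Let $\mathcal G$ be strongly connected and $R\ge2$.

(a) If $n$ is even, one linear law covers all models in $\mathcal M(R)$ with a common conservative field.

(b) If $n$ is odd and $p=3$, the least number of laws covering those models is six.

(c) If $n\ge2$ and $p=3$, the least number of laws covering the models in $\mathcal M(R)$ with symmetric but otherwise unrelated $G_i$ is eight.

*Proof.* In a common field, $G_n\cdots G_1=m_1\cdots m_n\Gamma^n$. For even $n$ this is positive definite, so it is served by the path $(1-\lambda)u+\lambda q=0$. Lemma 3 and Proposition 1 give (a). For odd $n$ the product is symmetric, and the six paths of Lemma 4 give six laws as in Theorem 1. The upper bound in (c) is contained in Theorem 1.

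By Proposition 2, the lower bounds need only be proved for paths. We use covering arguments of Lusternik–Schnirelmann type, as is done for motion planning in [16].

Let $\Gamma_\nu=3\nu\nu^T-I$, where the unit vector $\nu$ is taken up to sign, so that $\nu\in\mathbb{RP}^2$. This family is homotopic in $GL_3$ to $2\nu\nu^T-I$. The loop $\nu=(\cos\varphi,\sin\varphi,0)$, $0\le\varphi\le\pi$, generates $\pi_1(\mathbb{RP}^2)=\mathbb Z_2$. Along it, $2\nu\nu^T-I$ is the rotation by $2\varphi$ about $\mathbf e_3$ times a constant matrix. Each block $\pm\Gamma_\nu$ thus contributes the generator of $\pi_1(SO(3n))=\mathbb Z_2$.

For (b), take the stiffnesses $\sigma I_n\otimes\Gamma_\nu$ with $\sigma=\pm1$. Their determinant has sign $\sigma$, so by (P) no path serves both signs.

Fix $\sigma$ and suppose that two paths serve open sets $O_1,O_2$ covering $\mathbb{RP}^2$. As $n$ is odd, the stiffness map is injective on $\pi_1$. By (P), every loop in $O_j$ is then contractible in $\mathbb{RP}^2$. Hence the double cover $S^2\to\mathbb{RP}^2$ is trivial over $O_j$, and there is a continuous odd function $\chi_j$ with values $\pm1$ on the preimage of $O_j$. For a subordinate partition of unity $f_1,f_2$, the map $(f_1\chi_1,f_2\chi_2):S^2\to\mathbb R^2$ is continuous, odd and nowhere zero. This contradicts the Borsuk–Ulam theorem. Each sign therefore needs three paths.

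For (c), take $\sigma\Gamma_{\nu_1}\oplus\Gamma_{\nu_2}\oplus I$. Again no path serves both signs. For fixed $\sigma$, the generator of $H^1(SO(3n);\mathbb Z_2)$ pulls back to $x_1+x_2$ in
$$H^*(\mathbb{RP}^2\times\mathbb{RP}^2;\mathbb Z_2)=\mathbb Z_2[x_1,x_2]/(x_1^3,x_2^3).$$
By (P), this class vanishes on the open set served by any path. A class that vanishes on each of three open sets covering a space has zero cube. But $(x_1+x_2)^3=x_1^2x_2+x_1x_2^2\ne0$. Each sign therefore needs four paths. ∎

## 5 Examples

**An explicit law for a pair.** Take two followers $\ddot q_i+\Gamma q_i=\tau_i$ with $\Gamma$ symmetric. Write $q=q_1+\mathrm iq_2$, and likewise for $y$, $\hat b$ and $\tau$. Let
$$\tau=-(4+6\mathrm i)\dot q+(8-6\mathrm i)(y-\hat b),\qquad\dot{\hat b}=2(y-\hat b).$$
Each eigenvalue $\gamma$ of $\Gamma$ contributes the characteristic polynomial
$$s(s+3+3\mathrm i)^2+\gamma(s+2).$$
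For real $\gamma$, a root $s=\mathrm i\omega$ requires $\omega^2(2\omega+3)=0$, which gives $\gamma=0$ or $\gamma=-27/4$. For small $\gamma\ne0$, two roots lie near $-3-3\mathrm i$, and the third has real part $-\gamma^2/486+O(\gamma^3)$.

This one law therefore synchronizes the pair and recovers both biases for every nonsingular $\Gamma>-\frac{27}4I$, whatever its signature and principal axes. A lone follower has no law even for the family $\Gamma_\nu$ in the proof of Theorem 3.

**Spacecraft.** By (3) and Theorem 3(a), an even, strongly connected formation has one law for all of the following leaders within the bounds of Assumption 2:

- elliptic orbits with $e>0$, if the bias is constant in the orbit frame;
- circular and elliptic orbits in any plane, if the bias is constant in a nonrotating frame;
- all five libration points, if the bias is constant in the rotating frame.

A circular orbit in the orbit frame, which is the case simulated in [1], has singular stiffness. The determinant (10) at $s=0$ is unaffected by masses and Coriolis terms, so no law of our class synchronizes it.

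**Other orders.** For $\mathcal K=SO(3)$, the double cover $S^3\to SO(3)$ represents a nonzero element of the stable group $\pi_3(SO)=\mathbb Z$. Thus $d=0$, and no formation of any size has a single law.

Every $d\ge1$ occurs when $p$ is large enough. Let $X\subset\mathbb R^l$ be a 2-sphere with a 3-cell attached by a map of degree $d$. Let $f:X\to S^3\to SO(5)$ collapse the 2-sphere and then generate $\pi_3$. The cofibration sequence shows that $f$ has order $d$ in $[X,SO]$. So the set of matrices $f(x)\oplus\operatorname{diag}(\exp x_1,\dots,\exp x_l)$, $x\in X$, has order $d$.

## 6 Conclusion

For smooth time-invariant laws and widely bounded, nonsingular stiffness, exact local rejection of sensor bias costs $p$ bits of model knowledge per strongly connected component. A shared field can remove this cost. For large strongly connected formations of equal stiffness it does so exactly under a divisibility condition, and in a conservative field it does so for every even size.

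The general construction may have high order and converge slowly, and noise and unmodeled forces are not analyzed. The lower bounds use time-invariant test models, so they are not claimed for Keplerian orbits alone. They also do not apply to time-varying or switching laws, or to adaptive laws with a continuum of rest states. The exact counts in Theorem 3(b) and (c) for $p>3$ remain open.
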